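# A Sharp Bound on the Peaks of Hellinger and Kullback–Leibler Density Estimates from Power Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Lindquist estimate a density from its moments by $r/\omega^2$, where $r$ is a prior and $\omega$ is a positive polynomial. They prefer this Hellinger estimate to the Kullback–Leibler estimate $r/\omega$ because the latter shows sharp peaks. We determine how sharp the peaks of both estimates can be, uniformly in the number of moments. For every bounded true density with finite moments, the Hellinger estimates are bounded in $L^{5/2}_{\rm loc}$ and the Kullback–Leibler estimates in $L^2_{\rm loc}$. Neither exponent can be raised. We find the critical exponent for every parametrization $r/\omega^\beta$, $\beta\ge1$, and every class $L^a$, $a>1$, of true densities. If the true density is determined by its moments, the Hellinger estimates converge at the critical exponent. In particular, they are locally $L^2$ consistent for all such densities in $L^a$ if and only if $a\ge5$. No smoothness or positivity of the true density is assumed.

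## I. Introduction

Density estimation by moments replaces a data set by a few averages and then selects a density that reproduces them. Infinitely many densities do so, and some are arbitrarily concentrated. A selection rule may therefore produce tall peaks that the true density does not have.

One rule is to select the density closest to a prior $r$. The Kullback–Leibler (KL) divergence gives the form $r/\omega$, both for spectra [2] and for densities on the line [3]. The Hellinger distance was used for spectra in [4] and for sample power moments by Wu and Lindquist [1], and it gives $r/\omega^2$. Both belong to the family $r/\omega^\beta$ induced by the Alpha divergence [5].

The reason given in [1] for changing the divergence is that the KL estimate has sharp peaks, which the Hellinger estimate appears to moderate. The evidence is numerical. That paper also argues for $L^2$ consistency by integrating a Taylor series of the error over the whole line. This step is not justified, since the estimate has complex poles. It is thus natural to ask how sharp the peaks can be, and by how much the Hellinger distance reduces them.

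The existing convergence theory does not answer this. For general densities it gives convergence in $L^1$ [6], [7], which does not see the height of a peak of small mass. The stronger conclusions of Barron and Sheu [8] concern exponential families and a smooth log-density on a compact interval. On the unit circle, the KL estimate with a flat prior is $|\varphi_n|^{-2}$, where $\varphi_n$ is the orthonormal polynomial of the true density. Uniform integral bounds for these polynomials are known when the density and its reciprocal are in BMO [9], and more generally under the Muckenhoupt $A_2$ condition [10]. These hypotheses control the density from below as well as from above.

This paper answers the question with no hypothesis from below. For a true density in $L^a$, $1<a\le\infty$, the estimates $r/\omega^\beta$ are bounded in $L^q_{\rm loc}$, where

$$
q=q(\beta,a)=1+\Big(2-\frac1\beta\Big)\frac{a-1}{a+1}. \tag{1}
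$$

The last fraction is read as $1$ when $a=\infty$. The two main cases are as follows.

| True density | KL ($\beta=1$) | Hellinger ($\beta=2$) |
|---|---|---|
| bounded | $2$ | $5/2$ |
| in $L^a$ | $2a/(a+1)$ | $(5a-1)/(2a+2)$ |

We first formulate the problem and record the existence of the estimates. The bound then follows from an inequality for positive polynomials whose constants do not depend on the degree. We use it to prove that the Hellinger estimates converge in $L^q_{\rm loc}$. Next we show that, for a generic true density, every larger exponent fails on every interval. On the whole line, convergence holds below the critical exponent for priors with polynomial tails, while for Gaussian priors it generically fails at every exponent greater than one. Last, we apply the inequality to spectral estimation.

## II. Problem formulation

Fix $\beta\ge1$. A *prior* is a bounded, continuous, strictly positive probability density $r$ on $\mathbb R$. If $\beta=1$, we also require $\int r\log(1+|x|)\,dx<\infty$. The true density $p$ has finite moments of all orders. It is *determinate* if no other distribution has the same moments.

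For $n\ge1$, let $\mathcal C_n$ be the cone of polynomials of degree at most $2n$ that are nonnegative on $\mathbb R$. Each is a sum of two squares. The data are a vector $\mu=(\mu_0,\dots,\mu_{2n})$ whose Hankel matrix $(\mu_{i+j})_{i,j=0}^n$ is positive definite. We write $\langle\mu,\cdot\rangle$ for the linear functional with $\langle\mu,x^k\rangle=\mu_k$.

**Definition 2.1 (Order $2n$ estimate).** Let $\chi(t)=t^{1-\beta}/(\beta-1)$ if $\beta>1$, and $\chi(t)=-\log t$ if $\beta=1$. The estimate is $\hat p_n=r/\omega_n^\beta$, where $\omega_n$ minimizes

$$
\mathbb J(\omega)=\langle\mu,\omega\rangle+\int_{\mathbb R} r\,\chi(\omega)\,dx,\qquad \omega\in\mathcal C_n .
$$

For $\beta=2$ this is the dual functional of [1], up to an additive constant. The next definition lets us treat exact moments and sample moments together.

**Definition 2.2 (Accurate data).** The vector $\mu$ is *$\varepsilon$-accurate* for $p$ if $\mu_0=1$ and

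$$
\Big|\langle\mu,\Pi\rangle-\int\Pi p\Big|\le\varepsilon\int\Pi p\qquad\text{for all }\Pi\in\mathcal C_n .
$$

Exact moments are $0$-accurate. Now let $\mu_k=m^{-1}\sum_{l=1}^m X_l^k$ for an i.i.d. sample from $p$ with $m>n$. Let $\phi_0,\dots,\phi_n$ be the orthonormal polynomials of $p$. Then $\mu$ is $\varepsilon$-accurate with $\varepsilon$ equal to the Frobenius norm of the matrix $(\langle\mu,\phi_i\phi_j\rangle-\delta_{ij})$. Summing the variances of its entries gives

$$
\mathbb E\,\varepsilon^2\le \frac{v_n}{m},\qquad v_n:=\int\Big(\sum_{j=0}^n\phi_j^2\Big)^2p . \tag{2}
$$

The problem is to find the exponents for which the norms of $\hat p_n$ stay bounded as $n\to\infty$.

## III. Existence of solutions

The following facts come from standard convex duality. We include the proof because on the line the last moment need not be attained, as is familiar for maximum entropy [11].

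**Proposition 3.1.** *The minimizer $\omega_n$ exists, is unique and strictly positive, and depends continuously on $\mu$. Moreover,*

$$
\int\Pi\hat p_n\le\langle\mu,\Pi\rangle\quad(\Pi\in\mathcal C_n),\qquad \int\omega_n\hat p_n=\langle\mu,\omega_n\rangle , \tag{3}
$$

*and the following hold.*

1. *The estimate has the moments $\mu_0,\dots,\mu_{2n-1}$. If $\mu_0=1$, then $\langle\mu,\omega_n\rangle\le1$.*
2. *If $\omega\in\mathcal C_n$ is strictly positive and $r/\omega^\beta$ has all the moments $\mu_0,\dots,\mu_{2n}$, then $\omega=\omega_n$.*
3. *Multiplying $\mu$ by $c>0$ multiplies $\hat p_n$ by $c$.*

*Proof.* Positive definiteness gives $\langle\mu,\omega\rangle\ge c\|\omega\|$ on $\mathcal C_n$, locally uniformly in $\mu$. The integral in $\mathbb J$ is at least $-C-\log(1+\|\omega\|)$, so $\mathbb J$ is coercive. It is strictly convex where finite, and it is lower semicontinuous in $(\mu,\omega)$ by Fatou's lemma. Hence it has a unique minimizer. When the data converge, the minimizers stay bounded and each limit point minimizes the limiting functional. This proves continuity.

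Divide $\mathbb J(\omega_n+t\Pi)-\mathbb J(\omega_n)\ge0$ by $t$ and let $t\downarrow0$. Monotone convergence gives the inequality in (3). Differentiating $\mathbb J(t\omega_n)$ at $t=1$ gives the equality. In particular $\hat p_n$ is integrable, so $\omega_n$ has no real zero and is bounded below by a positive constant.

The functional $\Lambda(\Pi)=\langle\mu,\Pi\rangle-\int\Pi\hat p_n$ is nonnegative on $\mathcal C_n$ and vanishes at $\omega_n$. Therefore $\Lambda(1)=0$. For $k<2n$ and every $t>0$ we have $|x|^k\le tx^{2n}+C_t$, so $\Lambda(x^k)=0$. If $\mu_0=1$, Hölder's inequality gives $\int\omega_n\hat p_n=\int r^{1/\beta}\hat p_n^{1-1/\beta}\le1$.

The second statement follows by integrating $\chi(\tilde\omega)\ge\chi(\omega)-\omega^{-\beta}(\tilde\omega-\omega)$ against $r$. The third follows from the substitution $\omega\mapsto c^{-1/\beta}\omega$. ∎

Thus, for $\beta=2$, $\hat p_n$ is the estimator of [1] whenever that estimator exists. By continuity and Fatou's lemma, every Lebesgue norm of $\hat p_n$ with finite exponent is lower semicontinuous in $\mu$.

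## IV. An upper bound on the peaks

In this section the prior plays no role. Put

$$
\kappa=2-\frac1\beta,\qquad \theta=\frac{\kappa}{a+1}\in[0,1),
$$

so that $q-1=\kappa-2\theta$. For finite $a$ we also have $q-1=(a-1)\theta$. Let $p^*$ denote the centered Hardy–Littlewood maximal function of $p$. We use two standard facts [12]: the Poisson integral of $p$ at $x+iy$ is at most $p^*(x)$, and $\|p^*\|_a\le C_a\|p\|_a$ for $a>1$.

**Theorem 4.1.** *There are positive constants $C,\tau,\lambda_0$, depending only on $\beta$ and $a$, with the following property. Let $J$ be a compact interval, let $\omega\in\mathcal C_n$ be strictly positive, and put $g=\omega^{-\beta}$. Suppose that $\int_Jg\le|J|$, and that a function $p\ge0$ with $\|p\|_a\le1$ satisfies*

$$
\int_J\Pi g\le\int_{\mathbb R}\Pi p\qquad\text{for all }\Pi\in\mathcal C_n . \tag{4}
$$

*Then, for every $\lambda\ge\lambda_0$,*

$$
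\int_{J\cap\{g\ge\lambda\}}g^q\le C\int_{\{\omega\ge\tau\lambda^{q-1}\}}\omega p+C\int_{\{p^*>\lambda^\theta\}}(p^*)^a . \tag{5}
$$

*The last term is omitted when $a=\infty$.*

The idea is that $p$ must spread the mass of a tall peak over an interval much wider than the peak. On that interval $\omega$ is large, so each peak uses up part of $\int\omega p$. We need one lemma to identify this interval, and another to show that different peaks cannot all use the same part.

Let $\omega$ be nonconstant and $s>0$. Factor $1+\omega/s=|E_s|^2$ on $\mathbb R$, where $E_s$ is a polynomial of degree at most $n$ with zeros $\zeta_j$ in the open lower half-plane. Put $h_s=\log|E_s|^2$. The following properties are checked on each linear factor.

**(H1)** In the upper half-plane, $h_s$ is the Poisson integral of $\log(1+\omega/s)$.

**(H2)** For $y\ge0$, the function $h_s(x+iy)$ increases strictly to infinity with $y$, and $h_s(x-iy)\le h_s(x+iy)$.

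**(H3)** With $\sigma_s(x):=\partial_yh_s(x+iy)|_{y=0}=\sum_j2|\operatorname{Im}\zeta_j|/|x-\zeta_j|^2$, we have for $y>0$

$$
h_s(x+iy)-h_s(x)=\frac1{2\pi}\int\log\Big(1+\frac{y^2}{(x-t)^2}\Big)\sigma_s(t)\,dt .
$$

By (H1), $h_s$ decreases in $s$, and $h_s(x+iy)/y$ decreases in $y>0$. The Poisson kernels at $x+iy$ and $x'+iy$ have ratio at most $3$ when $|x-x'|\le y$. Hence

$$
h_s(x'+iy)\le3h_s(x+iy)\qquad\text{if }|x-x'|\le y. \tag{6}
$$

When $\omega(x)\le s$, define the length $\ell_s(x)>0$ by

$$
h_s\big(x+i\ell_s(x)\big)=1 .
$$

It increases with $s$.

**Lemma 4.2.** *There are absolute constants $\epsilon_0,c_0\in(0,1/2)$ and $C_0$ such that, if $\omega(x_0)\le\epsilon_0s$ and $\ell=\ell_s(x_0)$, then:*

*(a) $\omega(x_0+t)\le2\omega(x_0)+C_0st^2/\ell^2$ for $|t|\le\ell/2$.*

*(b) $h_s<1$ on the disc $|z-x_0|\le c_0\ell$, and $\sigma_s\ge1/(4\ell)$ on its real diameter.*

*(c) Some $\Pi\in\mathcal C_n$ satisfies $\Pi\ge1$ on that diameter and*

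$$
\Pi(x)\le C_0\Big(1+\frac{\omega(x)}s\Big)\frac{\ell^2}{\ell^2+(x-x_0)^2},\qquad x\in\mathbb R .
$$

*Proof.* Rescale so that $x_0=0$ and $s=\ell=1$, and drop the subscript $s$. We shall choose $\epsilon_0\le1/4$, so $1\le|E(0)|^2\le5/4$. By (6) and (H2), $h\le3$ on the square $|x|,|y|\le1$. Cauchy's estimates then bound $E$, $E'$ and $E''$ by absolute constants on $|z|\le1/2$.

It follows that $\omega''$ is bounded on $[-1/2,1/2]$. Since $\omega\ge0$,

$$
\omega(t)\le\omega(t)+\omega(-t)\le2\omega(0)+C_0t^2,
$$

which is (a).

There is an absolute $\rho\in(0,1/2)$ with $1/2\le|E|\le3/2$ on $|z|\le\rho$. On this disc $h<1$, and the second derivatives of $h$ are bounded by an absolute constant $C_1$. Since $h(iy)/y$ decreases and $h(i)=1$,

$$
y\le h(iy)\le\epsilon_0+\sigma(0)y+C_1y^2,\qquad0<y\le\rho .
$$

Take $y=y_0:=\min\{\rho,1/(4C_1)\}$ and $\epsilon_0=y_0/4$. Then $\sigma(0)\ge1/2$, and so $\sigma\ge1/4$ on $[-y_0,y_0]$. This proves (b) for any $c_0\le y_0$.

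For (c) we use the real polynomial

$$
B(x)=\frac{\operatorname{Im}\big(\overline{E(0)}E(x)\big)}{x},
$$

which is a multiple of the reproducing kernel at $0$ of the de Branges space of $E$ [13]. We have $|B(0)|=|E(0)|^2\sigma(0)/2\ge1/4$. Both $B$ and $B'$ are bounded by absolute constants on $[-1/2,1/2]$. Hence $|B|\ge1/8$ on $[-c_0,c_0]$ for a small absolute $c_0$. For $|x|\ge1/2$ we have $B^2\le2(1+\omega)/x^2$. Take $\Pi=64B^2$. ∎

Put $c_1=c_0^2/4$. The sum in the next lemma is of Marcinkiewicz type [12]. Such sums are unbounded for general disjoint intervals, but the lengths $\ell_s(x)$ obey an additional constraint.

**Lemma 4.3.** *Let $s_*>0$. Consider finitely many points $x_k$ and levels $s_k\ge s_*$ with $\omega(x_k)\le\epsilon_0s_*$. Put*

$$
\ell_k=\ell_{s_k}(x_k),\qquad P_k(u)=\frac{\ell_k^2}{\ell_k^2+(u-x_k)^2}.
$$

*If the intervals $|x-x_k|<c_1\ell_k$ are disjoint, then, with an absolute constant $C$,*

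$$
\sum_{k:\ s_k\le\omega(u)}P_k(u)\le C\qquad\text{for every }u\in\mathbb R .
$$

*Proof.* Fix $u$ and retain only the indices in the sum. Number them $1,2,\dots$ so that $t_k=|u-x_k|+\ell_k$ is nondecreasing.

Apply Lemma 4.2(b) at the common level $s_*$. The integral of $\sigma_{s_*}$ over the interval $|x-x_j|<c_1\ell_{s_*}(x_j)$ is at least $c_1/2$. Since $\ell_{s_*}(x_j)\le\ell_j$, these intervals are disjoint, and those with $j\le k$ lie within distance $t_k$ of $u$. By (H3),

$$
h_{s_*}(u+it_k)-h_{s_*}(u)\ge\frac{c_1\log2}{4\pi}\,k .
$$

By (H1), the left side is the Poisson integral at $u+it_k$ of

$$
\log\frac{s_*+\omega}{s_*+\omega(u)}\le\log\Big(1+\frac{\omega}{\omega(u)}\Big)\le\log\Big(1+\frac\omega{s_k}\Big).
$$

It is therefore at most

$$
h_{s_k}(u+it_k)\le3h_{s_k}(x_k+it_k)\le3t_k/\ell_k .
$$

Thus $\ell_k/t_k\le C/k$. Since $P_k(u)\le2\ell_k^2/t_k^2$, the sum is bounded by a multiple of $\sum k^{-2}$. ∎

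*Proof of Theorem 4.1.* Put $c_2=(2+C_0)^{-\beta}$, and define $\tau$ by $c_2\tau^{-1/2}=12\pi C_0$. Choose $\lambda_0>1/c_2$ so large that

$$
\tau\lambda_0^{2-2\theta}\ge\max\{\epsilon_0^{-1},c_0^{-2}\}.
$$

Let $G=J\cap\{g\ge\lambda\}$ and $s_*=\tau\lambda^{q-1}$. On $G$ we have $\omega\le\lambda^{-1/\beta}\le\epsilon_0s_*$. We may assume that $G$ is nonempty. Then $\omega$ is nonconstant, because $\int_Jg\le|J|$.

*Selecting the peaks.* Let $x_k$ maximize $g$ on the compact set $G\setminus(I_1\cup\dots\cup I_{k-1})$, and put

$$
g_k=g(x_k),\quad s_k=\tau g_k^{q-1},\quad\ell_k=\ell_{s_k}(x_k),\quad I_k=(x_k-c_0\ell_k,\;x_k+c_0\ell_k).
$$

The lengths $\ell_k\ge\ell_{s_*}(x_k)$ are bounded below, so finitely many steps exhaust $G$. A point of $G$ first covered by $I_k$ has $g\le g_k$. Hence

$$
\int_Gg^q\le\sum_kg_k^{q-1}w_k,\qquad w_k:=\int_{J\cap I_k}g . \tag{7}
$$

Let $j<k$. By construction, $|x_j-x_k|\ge c_0\ell_j$. Also $s_j\ge s_k$, so $h_{s_k}(x_j+i\ell_j)\ge1$. Lemma 4.2(b) then gives $|x_j-x_k|+\ell_j\ge c_0\ell_k$. Together these inequalities yield

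$$
|x_j-x_k|\ge\tfrac12c_0^2\max\{\ell_j,\ell_k\}.
$$

The intervals $I_k'=\{|x-x_k|<c_1\ell_k\}$ are therefore disjoint.

*The mass of a peak.* Let $K_k=(s_k/\omega(x_k))^{1/2}=\tau^{1/2}g_k^{1-\theta}\ge1/c_0$. By Lemma 4.2(a), $g\ge c_2g_k>1$ on the interval $|x-x_k|<\ell_k/K_k$. This interval lies in $I_k$ and cannot contain $J$, so it meets $J$ in length at least $\ell_k/K_k$. Consequently

$$
w_k\ge c_2g_k\ell_k/K_k=12\pi C_0\,g_k^\theta\ell_k . \tag{8}
$$

For an upper bound, put $b_k=\inf_{I_k'}p^*$. The comparison of Poisson kernels used in (6) gives $\int P_kp\le3\pi\ell_kb_k$. Insert the polynomial of Lemma 4.2(c) into (4), and split the integral according to whether $\omega\ge s_k$. We obtain

$$
w_k\le6\pi C_0\ell_kb_k+\frac{C_0}{s_k}\int_{\{\omega\ge s_k\}}P_k\,\omega p . \tag{9}
$$

*Summation.* If $w_k\ge12\pi C_0\ell_kb_k$, then (9) gives

$$
g_k^{q-1}w_k\le\frac{2C_0}\tau\int_{\{\omega\ge s_k\}}P_k\,\omega p .
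$$

By Lemma 4.3, these indices contribute at most $C\int_{\{\omega\ge s_*\}}\omega p$ to (7).

For any other index, (8) gives $b_k>g_k^\theta$. This is impossible when $a=\infty$, since then $\theta=0$ and $p^*\le1$. When $a<\infty$, we have $p^*>\lambda^\theta$ on $I_k'$, and

$$
g_k^{q-1}w_k=g_k^{\theta(a-1)}w_k\le12\pi C_0\ell_kb_k^a\le C\int_{I_k'}(p^*)^a .
$$

Summing over the disjoint intervals $I_k'$ proves (5). ∎

## V. Statistical properties of the estimates

We first obtain the bound for all $\beta$. Determinacy is not needed for it.

**Theorem 5.1.** *Let $p\in L^a$, and let $\mu$ be $\frac12$-accurate for $p$. For every closed interval $J$ of length one and every $n$,*

$$
\int_J\hat p_n^{\,q}\le C\,r_J^{-q-1/\beta},\qquad r_J:=\min_Jr, \tag{10}
$$

*where $C$ depends only on $\beta$, $a$, $\|p\|_a$ and $\|r\|_\infty$.*

*Proof.* Let $M=2\max\{1,\|p\|_a\}$. Apply Theorem 4.1 to the polynomial $(M/r_J)^{1/\beta}\omega_n$ and the function $2p/M$. The corresponding $g=r_J\omega_n^{-\beta}/M$ satisfies

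$$
Mg\le\hat p_n\le M\|r\|_\infty r_J^{-1}g\qquad\text{on }J. \tag{11}
$$

The hypotheses of Theorem 4.1 follow from (3) and accuracy. Moreover $\int\omega_np\le2\langle\mu,\omega_n\rangle\le2$. Taking $\lambda=\lambda_0$ gives

$$
\int_Jg^q\le\lambda_0^{q-1}+C(M/r_J)^{1/\beta}+C .
$$

Since $r_J\le1$, (11) yields (10). ∎

For the Hellinger estimate, the bound improves to convergence at the same exponent.

**Theorem 5.2.** *Let $\beta=2$, and let $p\in L^a$ be determinate. Compute $\hat p_n$ from $\varepsilon_n$-accurate data, where $\varepsilon_n\to0$. Then, for every prior and every bounded interval $J$,*

$$
\|\hat p_n-p\|_{L^q(J)}\to0,\qquad q=\frac{5a-1}{2a+2}.
$$

*If also $r(x)\ge c(1+|x|)^{-\gamma}$ for some $c,\gamma>0$, then $\hat p_n\to p$ in $L^{q'}(\mathbb R)$ for all $1\le q'<q$.*

*Proof.* We begin with $L^1$ convergence, by a weak-to-norm argument of the kind used in [6], [7]. Each fixed moment of $\hat p_n$ tends to that of $p$. Since $p$ is determinate, the distributions converge weakly [14, Thm. 4.5.5].

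Put $\alpha=\int\sqrt{rp}$ and $\alpha_n=\int\sqrt{r\hat p_n}$. By (3), $\alpha_n=\int r/\omega_n=\langle\mu,\omega_n\rangle\le1$. Thus $\int\omega_np=\alpha_n+o(1)$, and

$$
0\le\int\Big(\sqrt{\omega_np}-\sqrt{r/\omega_n}\Big)^2=2\alpha_n-2\alpha+o(1). \tag{12}
$$

Let $f$ be a weak $L^2$ limit point of $\sqrt{\hat p_n}$. For bounded continuous $\psi\ge0$, weak lower semicontinuity gives $\int\psi f^2\le\int\psi p$. Hence $f\le\sqrt p$. By (12), $\int\sqrt r f\ge\alpha$. Since $r>0$, it follows that $f=\sqrt p$. All these functions have norm one, so $\sqrt{\hat p_n}\to\sqrt p$ in $L^2$.

Consequently $\hat p_n\to p$ and $r/\omega_n\to\sqrt{rp}$ in $L^1$. By (12), $\omega_np\to\sqrt{rp}$ in $L^1$ as well. The Cauchy–Schwarz and Markov inequalities now give

$$
\limsup_{n\to\infty}\int_{\{\omega_n\ge s\}}\omega_np\le\limsup_{n\to\infty}\Big(\int_{\{\omega_n\ge s\}}p\Big)^{1/2}\le s^{-1/2}.
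$$

Use (5) with the scaling of Theorem 5.1. Both terms on its right side vanish when first $n$ and then $\lambda$ tends to infinity. By (11), $\hat p_n^{\,q}$ is uniformly integrable on each unit interval. Vitali's convergence theorem proves the local statement.

For the global statement, let $J_j=[j,j+1]$, and write $q'=1-t+tq$ with $0\le t<1$. For each fixed $k$ and all large $n$, the bound on the moment of order $2k$ gives $\int_{J_j}\hat p_n\le C_k(1+|j|)^{-2k}$. By Hölder's inequality and (10),

$$
\int_{J_j}\hat p_n^{\,q'}\le C_k'(1+|j|)^{-2k(1-t)+\gamma t(q+1/2)} .
$$

For large $k$ this is summable in $j$. The tails are thus uniformly small, and local convergence implies global convergence. ∎

**Corollary 5.3.** *For sample moments, the conclusions of Theorem 5.2 hold in probability whenever $n\to\infty$ and $v_n/m\to0$.*

*Proof.* By (2), every subsequence has a further subsequence along which $\varepsilon\to0$ almost surely. The proof of Theorem 5.2 applies along it. ∎

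## VI. Sharpness of the exponent

Fix $M>0$. Let $\mathcal X$ be the set of probability densities with $\|p\|_a\le M$ and finite moments of all orders. Give it the topology of the norms

$$
\|f\|_{(k)}=\int(1+x^2)^k|f|,\qquad k=0,1,\dots
$$

By Fatou's lemma, $\mathcal X$ is closed in a Fréchet space, so Baire's theorem applies.

**Theorem 6.1.** *Let $\beta\ge1$ and $1<a\le\infty$, and let $r$ be any prior. There is a dense $G_\delta$ subset of $\mathcal X$, consisting of determinate densities, on which the estimates from exact moments have the following properties.*

1. *$\limsup_n\|\hat p_n\|_{L^{q'}(J)}=\infty$ for every $q'>q(\beta,a)$ and every nondegenerate interval $J$.*
2. *If $r$ is Gaussian, then $\limsup_n\|\hat p_n\|_{L^{q'}(\mathbb R)}=\infty$ for every $q'>1$.*

Both parts are proved by choosing the estimate first and then finding a true density with the same moments.

**Lemma 6.2.** *Fix a nondegenerate interval $J$, a finite $q'>q$ and an integer $k$. The densities for which $\|\hat p_n\|_{L^{q'}(J)}>k$ for some $n\ge k$ are dense in $\mathcal X$.*

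*Proof.* Translate so that $0$ is interior to $J$. It suffices to approximate densities of the form

$$
p_0=r\,(x^2\omega_0)^{-\beta}\mathbf 1_S,\qquad S=\{d\le|x|\le D\},\qquad\|p_0\|_a<M, \tag{13}
$$

where $0<d<D$ and $\omega_0$ is a strictly positive polynomial.

Indeed, a slight dilation makes the $L^a$ norm of any $p\in\mathcal X$ smaller than $M$. Then truncate, mollify, remove a small neighborhood of $0$, and add a small constant on $S$. The result $\tilde p$ is continuous and positive on $S$ and zero elsewhere. Approximate $|x|^{-1}(r/\tilde p)^{1/(2\beta)}$ uniformly on $S$ by a polynomial. Its square plus a small constant, suitably normalized, serves as $\omega_0$.

*The estimate.* Constants below are independent of the large integer $N$. Let $T_N$ be the Chebyshev polynomial, and put

$$
\xi(x)=\frac{D^2+d^2-2x^2}{D^2-d^2},\qquad V=T_N(\xi),\qquad A=\frac{V(0)^2}N .
$$

Then $|V|\le1$ on $S$, while $|V|$ grows exponentially in $N$ off $S$. Define $\ell,w,H,\delta$ by

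$$
A\ell^{3-1/a}=N^{-5},\qquad w=\frac{\ell^{1-1/a}}N,\qquad H^\kappa=Aw^2=N^{-7}\ell^{-1-1/a},\qquad\delta=\frac wH .
$$

The length $\ell$ is exponentially small. Also $A\delta^2=H^{-1/\beta}\to0$, and $\delta/\ell\to0$ because $\kappa<a+1$. Set

$$
\omega=A\delta^2+x^2\Big(\omega_0+\frac{V^2}N\Big),\qquad g=\frac r{\omega^\beta},\qquad n=2N+1 .
$$

For large $N$ the degree of $\omega$ is $2n$, so $g$ has finite moments up to that order.

On $|x|\le1/N$ we have $V(x)\asymp V(0)$, and hence $g\asymp H(1+x^2/\delta^2)^{-\beta}$. It follows that $\int_{-\ell}^\ell g\le Cw$ and

$$
\int_Jg^{q'}\ge cwH^{q'-1}=cN^{-1-7(q'-1)/\kappa}\,\ell^{\,1-1/a-(q'-1)(1+1/a)/\kappa}\longrightarrow\infty . \tag{14}
$$

The exponent of $\ell$ is negative precisely because $q'>q$.

Write $g=g_1+g_2$, where $g_2=g\mathbf 1_{[-\ell,\ell]}$. The function $g_1$ has the following properties.

- On $S$ it tends uniformly to $p_0$, and everywhere it is at most $r(x^2\omega_0)^{-\beta}$.
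- It tends uniformly to zero outside each neighborhood of $S$. Near the origin, use $\omega\ge cA\ell^2\to\infty$ for $\ell<|x|\le1/N$, and $\omega\ge N^{-3}V(d/2)^2$ for $1/N\le|x|\le d/2$.
- For $|x|\ge2D$ it is at most $C(D/|x|)^{2N}$, since $|V|\ge|\xi|^N\ge(x/D)^{2N}$ there.

Therefore $g_1\to p_0$ in every norm $\|\cdot\|_{(j)}$, and $\limsup\|g_1\|_a\le\|p_0\|_a$.

*The true density.* Let $\tilde g_2$ be the convolution of $g_2$ with the uniform density on $[-\ell,\ell]$. Then $\|\tilde g_2\|_a\le Cw\ell^{-1+1/a}=C/N$. For a real polynomial $\Pi$ of degree at most $2n$, Taylor's formula gives

$$
\Big|\int\Pi(g_2-\tilde g_2)\Big|\le Cw\ell^2\max_{|x|\le2\ell}|\Pi''| .
$$

The Bernstein–Walsh inequality [15] for $S$, and the Nikolskii inequality [16] on its two intervals, state that

$$
|\Pi(z)|\le\Big|\xi(z)+\sqrt{\xi(z)^2-1}\Big|^n\max_S|\Pi|,\qquad\max_S|\Pi|\le CN^2\int_S|\Pi| .
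$$

The branch is chosen so that the modulus is at least one. For $|z|\le1/N$, its $n$th power is at most $CV(0)^2=CNA$. Cauchy's estimate for $\Pi''$ costs a further factor $CN^2$. Thus

$$
\Big|\int\Pi(g_2-\tilde g_2)\Big|\le CN^5Aw\ell^2\int_S|\Pi|=\frac CN\int_S|\Pi| .
$$

By the Hahn–Banach theorem, there is a function $\psi$ supported on $S$, with $|\psi|\le C/N$, that has the same moments up to order $2n$ as $g_2-\tilde g_2$.

Put $f_N=g_1+\tilde g_2+\psi$. For large $N$ it is nonnegative and has the same moments up to order $2n$ as $g$. By Proposition 3.1, its estimate is $g$. Also $f_N\to p_0$ in each norm $\|\cdot\|_{(j)}$, and $\limsup\|f_N\|_a<M$.

Finally, truncate $f_N$ beyond $2D$ and so far out that the $L^{q'}(J)$ norm of its estimate is at least half that of $g$. This is possible by lower semicontinuity. After normalization, the truncated functions belong to $\mathcal X$ for large $N$ and tend to $p_0$. Now (14) proves the lemma. ∎

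**Lemma 6.3.** *Let $r$ be Gaussian, and fix a finite $q'>1$ and an integer $k$. The densities for which $\|\hat p_n\|_{L^{q'}(\mathbb R)}>k$ for some $n\ge k$ are dense in $\mathcal X$.*

*Proof.* As for (13), the densities $r\omega_0^{-\beta}\mathbf 1_{[-D,D]}$ with $L^a$ norm below $M$ are dense. They are limits of the normalized functions $r(\omega_0+(x/D)^{2N})^{-\beta}$, whose $L^a$ norms are eventually below $M$. It therefore suffices to approximate a density $p_1=r\omega_1^{-\beta}$ with $\|p_1\|_a<M$, where $\omega_1>0$ has degree $2n-2$ and $n\ge k$.

For large $y$ and $0<\delta\le1$, put

$$
\omega(x)=\omega_1(x)\frac{(x-y)^2+\delta^2}{y^2},\qquad g=r\omega^{-\beta}.
$$

On $|x-y|<1$ we have $g\le Ce^{-cy^2}((x-y)^2+\delta^2)^{-\beta}$. The mass of $g$ on this interval is less than $e^{-y}$ at $\delta=1$ and tends to infinity as $\delta\to0$. Choose $\delta$ to make it exactly $e^{-y}$.

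The same bound shows that at least half of this mass lies within distance $t=e^{-cy^2/(4\beta)}$ of $y$. By Hölder's inequality,

$$
\int g^{q'}\ge(e^{-y}/2)^{q'}(2t)^{1-q'}\to\infty\qquad(y\to\infty).
$$

On $|x-y|\ge1$ we have $g\le(1+|x|)^{2\beta}p_1$, and $g\to p_1$ pointwise. Hence the moments of $g$ up to order $2n$ tend to those of $p_1$. Represent their difference by a polynomial $\psi$ of degree at most $2n$ restricted to $[-1,1]$. Then $\psi\to0$ uniformly. For large $y$, the function $p_1+\psi$ is nonnegative and its estimate is $g$. Normalization completes the proof. ∎

*Proof of Theorem 6.1.* The sets in Lemmas 6.2 and 6.3 are open, by lower semicontinuity. The set on which $\sum_{j\ge1}(\int x^{2j}p)^{-1/(2j)}>k$ is also open. It is dense because it contains every compactly supported member of $\mathcal X$.

Intersect these sets over all integers $k$, all admissible rational $q'$, and all intervals with rational endpoints. On the intersection the last series diverges, which implies determinacy by Carleman's criterion [17]. The remaining exponents and intervals follow by Hölder's inequality and inclusion. ∎

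Sampling does not remove these peaks. For fixed $n$, the sample moments converge almost surely as $m\to\infty$. By lower semicontinuity, the lower limit of the norm of the sample estimate is at least the norm of the estimate from exact moments.

Since $q(2,a)\ge2$ exactly when $a\ge5$, and $q(1,a)<2$ for finite $a$, we obtain the following comparison.

**Corollary 6.4.** *Fix any prior and use exact moments. The Hellinger estimates converge in $L^2_{\rm loc}$ for every determinate $p\in L^a$ if and only if $a\ge5$. For each finite $a\ge5$, a generic $p\in\mathcal X$ has Hellinger estimates that converge in $L^2_{\rm loc}$ and KL estimates that are unbounded in $L^2$ on every interval.*

## VII. An application in signal processing

In spectral estimation the moments are covariance lags and $\omega$ is a trigonometric polynomial. With a flat prior, $\beta=1$ gives the autoregressive spectrum and $\beta=2$ gives the Hellinger spectrum.

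**Theorem 7.1.** *Let $\Phi\ge0$ be a bounded spectral density. Let $\omega$ be a positive trigonometric polynomial of degree at most $n$ such that $\hat\Phi=\omega^{-\beta}$ and $\Phi$ have the same Fourier coefficients of orders $|k|\le n$. Then*

$$
\int_{-\pi}^{\pi}\hat\Phi^{\,3-1/\beta}\le C_\beta\|\Phi\|_\infty^2\int_{-\pi}^{\pi}\hat\Phi^{\,1-1/\beta}.
$$

*Proof.* By homogeneity we may take $\|\Phi\|_\infty=1$. The case of constant $\omega$ is trivial, so let $\omega$ have degree $n'\ge1$. Extend all functions periodically. We repeat the proof of Theorem 4.1 with $J=[-\pi,\pi]$, $p=\Phi$ and $a=\infty$. Three points need checking.

First, the Fejér–Riesz theorem gives $1+\omega(x)/s=|Q(e^{ix})|^2$, where $Q$ has degree $n'$ and no zeros in the closed unit disc. Take $E_s(z)=e^{-in'z/2}Q(e^{iz})$. This is a constant times a product of factors $\sin((z-\zeta_j)/2)$ with $\operatorname{Im}\zeta_j<0$. The product formula for the sine gives (H2) and (H3). In (H1) there is an additional term $n'\operatorname{Im}z$. It is nonnegative and independent of $s$, so every inequality deduced from (H1) remains valid.

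Second, the test function of Lemma 4.2(c) is now $U(x)/(x-x_0)^2$, where $U$ is a trigonometric polynomial of degree at most $n'$ with a double zero at $x_0$. Its periodization is $U(x)/(4\sin^2((x-x_0)/2))$, a trigonometric polynomial of degree less than $n'$. Hence (4) holds for this test function.

Third, $\ell_k\le1$ because $h_s(z)\ge\operatorname{Im}z$ in the upper half-plane. Disjointness of the $I_k'$ then gives $\sum\ell_k\le C$. So $\sum_kP_k(u)\le C/u^2$ for $|u|>2\pi$, while Lemma 4.3 handles $|u|\le2\pi$.

We conclude that $\int_{J\cap\{\hat\Phi\ge\lambda_0\}}\hat\Phi^{3-1/\beta}\le C\int_J\omega\Phi$. The rest of the integral is at most $\lambda_0^2\int_J\omega\hat\Phi$. Finally, $\int_J\omega\Phi=\int_J\omega\hat\Phi=\int_J\hat\Phi^{1-1/\beta}$. ∎

For $\beta=1$, the theorem says that the orthonormal polynomials of any nonzero measure $\Phi\,d\vartheta/2\pi$ with bounded density satisfy

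$$
\sup_n\int_{-\pi}^{\pi}\frac{d\vartheta}{|\varphi_n(e^{i\vartheta})|^4}\le C\|\Phi\|_\infty^2
$$

with an absolute constant. The density $\Phi$ may vanish on whole bands, a case excluded by the hypotheses of [9], [10].

## VIII. Conclusion

The peaks of the estimates $r/\omega^\beta$ are governed by the exponent (1), for every prior and uniformly in the number of moments. This gives a precise form to the preference expressed in [1]. For bounded densities, passing from the KL divergence to the Hellinger distance raises the critical exponent from $2$ to $5/2$, and for determinate densities the Hellinger estimates converge at that exponent.

For bounded determinate densities, the $L^2$ consistency asserted in [1] holds locally for every prior and globally for priors with polynomial tails. It fails globally for Gaussian priors. We have not tried to optimize the sample size condition in Corollary 5.3, and for $\beta\ne2$ we have proved sharp bounds but not convergence.
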